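# An exact limit for kernel threshold screening with high-dimensional controls

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kernel methods for sufficient variable screening admit deviation bounds that do not involve the number of control variables. We ask how many controls such methods can afford if the kernel is chosen as well as possible. Consider $n$ observations of $p$ predictors and $p_0$ controls, all independent and uniform, where one predictor acts on the response through a fixed interaction of strength $\sigma^2$ with one control. We allow every rule that thresholds a sum of functions of pairs of observed control vectors. These functions may depend arbitrarily on the predictors and responses, and need satisfy no regularity or moment condition. Suppose the rule keeps on average at most $d$ predictors under the global null, with $1\ll\log(p/d)\ll n$. We prove that the best worst-case probability of keeping the active predictor is
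$$\min\Big\{1,\ \frac{n^2\sigma^4}{4p_0\log(p/d)}\Big\}+o(1).$$
Without the pairwise restriction, $\log p_0=o(n)$ suffices for sure screening. The proof rests on a comparison theorem: a pairwise test that detects many one-sparse alternatives also detects a dense alternative of the same energy.

**MSC2020 subject classifications:** Primary 62G10, 62C20; secondary 62G20, 60F05.

**Keywords and phrases:** Invariance principle, lower bound, reproducing kernel, sure screening, U-statistic.

## 1. Introduction

Variable screening reduces an ultrahigh-dimensional regression to a short list of predictors that contains the important ones with high probability. The marginal approach of Fan and Lv (2008) has been made model-free (Li, Zhong and Zhu, 2012) and adapted to known control variables (Barut, Fan and Verhasselt, 2016). Sufficient screening (Yang, Yin and Zhang, 2019) also seeks predictors that matter only jointly with other variables. Ke (2023) combined these aims in kernel-based conditional sufficient variable screening (KCSVS), which puts the controls and the remaining predictors inside a reproducing kernel. The deviation bounds stated there are free of the number of controls, and the kernel is left to the user. It is natural to ask how far a good kernel can take the method.

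Several results show that familiar kernels suffer in high dimension. Distance and kernel tests lose power (Ramdas et al., 2015), in ways that are understood precisely for smooth radial kernels under moment conditions (Yan and Zhang, 2023). Maximizing a kernel dependence measure can also miss relevant features (Liu and Ruan, 2024). These findings concern specified classes of kernels. Bounds for all statistics of a given order follow from the samplewise low-degree method of Brennan et al. (2021), but they compare means with standard deviations and do not control the outcome of thresholding. Lower bounds for thresholded statistics are more recent. Diakonikolas et al. (2025) treat polynomials of Gaussian data, and Hsieh et al. (2026) treat symmetric polynomials and subgraph counts of noisy data.

Those lower bounds establish that two hypotheses cannot be told apart. Screening poses a different question. Near its boundary a kernel test does separate the hypotheses, and success depends on the exact exponent of its false positive rate. To our knowledge, that exponent has not been determined over all kernels.

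In this paper, we determine it for a single interaction between a predictor and a control. Firstly, we prove that pairwise statistics cannot exploit sparsity, with no assumption on their kernels. This is a testing counterpart of the fact that quadratic estimators have the same maximum risk over a parameter set as over its quadratic convex hull (Cai and Low, 2005). Secondly, we deduce the sure screening boundary $4p_0\log(p/d)=n^2\sigma^4$ for pairwise threshold rules when $1\ll\log(p/d)\ll n$, together with the best retention probability beyond it. Lastly, we show that the signal condition of Ke (2023) can hold throughout this model only when $p_0=o(\sqrt n)$. Pairwise rules can therefore go well beyond that guarantee, but only up to our boundary.

Section 2 states the results, Section 3 applies them to particular procedures, and Section 4 discusses their scope. The proofs are collected in the appendix.

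## 2. The limit of pairwise screening

### 2.1. Framework

We observe independent copies $(\mathbf X_a,\mathbf W_a,Y_a)$, $a=1,\dots,n$, of predictors $\mathbf X\in\mathbb R^p$, controls $\mathbf W\in\mathbb R^{p_0}$ and a response $Y$. The coordinates of $(\mathbf X,\mathbf W)$ are independent and uniform on $[-1,1]$. Under the global null $P_0$, the response is independent of them and has a fixed law $\nu$, which may be continuous or categorical. Under $P_{jk}$, its conditional density with respect to $\nu$ is
$$1+h(y,X_j,W_k).$$
Let $d$ be the target model size. We impose two conditions.

(M1) The function $h$ is fixed, $|h|\le1$, and $h$ integrates to zero in each argument under $P_0$. Moreover, $\sigma^2:=E_0h^2(Y,X_1,W_1)>0$.

(M2) $L:=\log(p/d)\to\infty$, $L=o(n)$, and $n^2\sigma^4/(4p_0L)\to\rho\in[0,\infty]$.

Under $P_{jk}$ the active set is $\{j\}$, although $X_j$ is independent of $Y$. An example is $Y\in\{-1,1\}$ with $E(Y\mid\mathbf X,\mathbf W)=\theta X_jW_k$ for $0<\theta<1$, where $\sigma^2=\theta^2/9$.

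A *pairwise rule* has the form
$$\widehat{\mathcal A}=\{j:T_j>0\},\qquad T_j=\sum_{a<b}\psi_{jab}(\mathbf W_a,\mathbf W_b).$$
The real measurable functions $\psi_{jab}$ may depend on all observed predictors and responses, on an independent random seed, and on $h$. Constants and functions of one $\mathbf W_a$ are included as special cases. All results remain valid with $T_j\ge0$, since $\{T_j+t>0\}$ decreases to that event as $t\downarrow0$ and only finitely many laws are involved for each $n$.

### 2.2. Sparse and dense alternatives

Conditioning on the predictors and responses leads to the following testing problem. Under $P_0$, let $Z=(Z_{ak})$ be an array with $n$ rows $Z_a$, finitely many columns, and independent entries of arbitrary laws. Let $\ell_{ak}=\ell_{ak}(Z_{ak})$ satisfy $|\ell_{ak}|\le1$ and $E_0\ell_{ak}=0$. The sparse alternative $P_k$ has density $\prod_a(1+\ell_{ak})$ with respect to $P_0$.

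For a set $\mathcal K$ of $q$ columns, the dense alternative $Q_{\mathcal K}$ is the uniform mixture over $\omega\in\{-1,1\}^{\mathcal K}$ of the laws with densities
$$\prod_a\prod_{k\in\mathcal K}\big(1+\omega_k\ell_{ak}/\sqrt q\big).\tag{1}$$
This is the random sign mixture of minimax testing (Ingster and Suslina, 2003). A statistic is *pairwise* if it is a sum of real measurable functions of at most two rows.

**Theorem 1** (Comparison)**.** *For each $\epsilon\in(0,1/2)$ there is a constant $C_\epsilon$, depending only on $\epsilon$, with the following property. If $T$ is pairwise and $|\mathcal K|\ge C_\epsilon n$, then some $\mathcal K'\subseteq\mathcal K$ with $|\mathcal K'|\ge(1-\epsilon)|\mathcal K|$ satisfies*
$$Q_{\mathcal K'}(T>0)\ge\min_{k\in\mathcal K}P_k(T>0)-\epsilon.$$

The theorem requires only a constant multiple of $n$ columns, far fewer than the $n^2$ at which pairwise tests become powerless. This is what makes small false positive rates accessible.

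**Corollary 1.** *Let $T$ be pairwise and fix $\epsilon>0$.*

1. *Suppose $\sum_aE_0\ell_{ak}^2\le n\sigma^2$ for all $k$ and a fixed $\sigma>0$. If $P_0(T>0)\le e^{-L}$ with $L\to\infty$ and $L=o(n)$, then, uniformly in $T$ and the array,*
$$\#\{k:P_k(T>0)>\epsilon\}\le(1+o(1))\frac{n^2\sigma^4}{4L}.$$
2. *In general, $\#\{k:P_k(T>0)>P_0(T>0)+\epsilon\}\le C'_\epsilon n^2$.*

### 2.3. The screening boundary

Let $\mathcal R(d)$ be the class of pairwise rules with $E_0|\widehat{\mathcal A}|\le d$.

**Theorem 2** (Sure Screening Boundary)**.** *Under (M1) and (M2),*
$$\sup_{\widehat{\mathcal A}\in\mathcal R(d)}\ \min_{j,k}P_{jk}(j\in\widehat{\mathcal A})\longrightarrow\min\{1,\rho\}.$$
*The limit is unchanged if the minimum over $(j,k)$ is replaced by the average. If each $T_j$ is required to be invariant under permutations of the controls, for every value of the seed, the limit is $0$ when $\rho<1$ and $1$ when $\rho>1$.*

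Thus a pairwise rule can cover about $n^2\sigma^4/(4L)$ controls. When there are more, discarding the surplus at random is asymptotically optimal. The rules constructed in the proof also satisfy $E_{jk}|\widehat{\mathcal A}|\le d+1$.

**Theorem 3** (Failure of Ranking)**.** *Assume (M1), $p\ge2$ and $p_0/n^2\to\infty$. For any utilities $T_j$ of the form in Section 2.1, the average of $P_{jk}(T_j>T_{j'})$ over $k$ and $j\ne j'$ is at most $1/2+o(1)$.*

## 3. Examples

**Example 1.** KCSVS retains $j$ when a marginal utility $\widehat w_j^M$ or a kernel partial $R^2$ statistic $\widehat w_j^C$ reaches a threshold. The first depends only on the observations of $(X_j,Y)$. The numerator and denominator of the second are linear combinations of the Gram entries of a kernel $\widetilde K$ on $(\mathbf X_{-j},\mathbf W)$, with weights determined by those same observations. Once the denominator is cleared, this is a pairwise rule for every $\widetilde K$ chosen without looking at the controls, and for every smoothing bandwidth. The upper bound in Theorem 2 therefore applies.

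This does not conflict with the sure screening theorem of Ke (2023), because the population utility $w_j^C$ is diluted.

**Proposition 1.** *Under (M1), every bounded characteristic kernel $\widetilde K$ satisfies $\sum_{k=1}^{p_0}w_j^C(P_{jk})\le\sigma^2$.*

Condition (C7) of that paper requires $w_j^C\ge2c_2n^{-\gamma_2}$ with $\gamma_2<1/2$. It can hold for every $k$ only if $p_0=O(n^{\gamma_2})$.

**Example 2.** Suppose there are no controls and the conditional density is $1+h(y,X_j,X_k)$ with $j\ne k$. Let $T_j$ be pairwise in $\mathbf X_{-j}$, with functions depending on the observations of $(X_j,Y)$ and a seed. This includes the unconditional threshold procedure of Ke (2023, Appendix D) with a nonrandom kernel. The proof of Theorem 2 applies with $\mathbf X_{-j}$ in place of $\mathbf W$ and $p-1$ in place of $p_0$. For $d=[n/\log n]$, the boundary is $p\sim\sigma^4n^2/(4\log n)$.

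**Example 3.** Retain $j$ when $\max_k\sum_ah(Y_a,X_{aj},W_{ak})>n\sigma^2/2$. By Hoeffding's inequality, the false positive rate is at most $p_0e^{-n\sigma^4/8}$ and the miss probability is at most $e^{-n\sigma^4/8}$. This rule succeeds whenever $L+\log p_0=o(n)$. The pairwise restriction thus changes the condition $L+\log p_0\ll n$ into $Lp_0\lesssim n^2$.

## 4. Discussion

The impossibility statements pass to every model class that contains ours. The matching rule uses knowledge of $h$, and we do not claim that KCSVS attains the constant. The constants in Theorem 1 are very large, so the conclusions are asymptotic.

Kernels tuned on the observed controls, for example by a median distance or by sample standardization, need not give pairwise rules. Theorem 2 also does not cover selection of the $d$ largest utilities. For ranking we have only Theorem 3, which concerns pairwise utilities and not their ratios. Exact boundaries for these variants, and for U-statistics of higher order, remain open.

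## Appendix A: Main proofs

We use two published inequalities for multilinear polynomials $f=\sum_J\widehat f_J\prod_{k\in J}\chi_k$ in independent uniform signs $\chi_k$.

*Bonami's inequality* (see O'Donnell, 2014, Chapters 9–10). For $t\ge2$, $\|f\|_t^2\le\sum_J(t-1)^{|J|}\widehat f_J^2$. The reverse inequality holds for $1<t\le2$.

*Anti-concentration* (Meka, Nguyen and Vu, 2016, Theorem 1.6). Suppose $f$ has degree $s\in\{1,2\}$ and has $N$ disjoint monomials of degree $s$ with coefficients at least $1$ in absolute value. Then $f$ falls in any given interval of length $2$ with probability at most $CN^{-1/10}$.

### A.1. Proof of Theorem 1

We show that both kinds of alternative approximately translate the null law of $T$, and by the same amount on average. The strategy follows the invariance principle of Mossel, O'Donnell and Oleszkiewicz (2010) and the regularity lemma of Diakonikolas et al. (2014). Those arguments use hypercontractivity of the statistic, which is unavailable here. The two-level truncation in part (IV) borrows the pigeonhole device of strong regularity (Alon et al., 2000).

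Below, $S$ denotes a set of one or two rows. A statistic has *order* $s\in\{0,1,2\}$ if it is a constant plus a sum of functions $\psi_S(Z_S)$ with $|S|\le s$. The operator $\pi_S$ centers a function in each row of $S$ under $P_0$. A statistic $U=\sum_Su_S$ is *canonical* if the $u_S$ are bounded and $\pi_Su_S=u_S$. It is *$(K,\eta)$-regular* if, in addition,
$$\sum_SE_0u_S^2\le K,\qquad u_S^2\le\eta,\qquad \sum_bE_0(u_{ab}^2\mid Z_a)\le\eta$$
everywhere. Norms are taken under $P_0$, and conditional expectations are integrals over the remaining rows.

**(I) Functions of a few rows.** A *family of size* $q$ is either $\{P_k:k\in\mathcal K\}$ or the collection (1), where $|\mathcal K|=q\ge n$. In both cases, write $P_\omega$ for a member and $\mathbf E$ for the uniform average over $\omega$. Under $P_\omega$ the rows are independent, with densities $f_{\omega a}=1+\lambda_{\omega a}$. Let $\langle g,\lambda_{\omega a}\rangle$ denote the $P_0$-integral of $g\lambda_{\omega a}$ over row $a$. The symbol $\bar E$ averages over $\omega$ and over rows, or copies of rows, that are independent given $\omega$ and each follow their $P_0$ or $P_\omega$ law.

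**Lemma 1.** *Fix $m$ and $r\in(1,2]$. If $g$ involves at most $m$ rows or copies and does not depend on $\omega$, then, with $C=C(m,r)$,*
$$\bar E|g|\le C\|g\|_1,\qquad \mathbf E|E_\omega g-E_0g|\le Cq^{-1/2}\|g\|_r,\tag{2}$$
$$\bar E\langle g,\lambda_{\omega a}\rangle^2\le Cq^{-1}\|g\|_2^2,\qquad \bar E|\langle g,\lambda_{\omega a}\rangle|\le Cq^{-1/2}\|g\|_r.\tag{3}$$
*Any product $F_\omega$ of at most $m$ densities $f_{\omega a}$, evaluated at fixed points, satisfies $\mathbf EF_\omega^2\le C$. For canonical $V$, with an absolute constant $C$,*
$$\mathbf E\operatorname{Var}_\omega V\le C\|V\|_2^2,\qquad\text{and}\qquad \mathbf E(E_\omega V)^2\le C\frac nq\|V\|_2^2\ \text{ if $V$ has order one}.\tag{4}$$

*Proof.* In the sparse family, $F_\omega\le2^m$. In the dense family, $1+x\le e^x$ gives $\mathbf EF_\omega^2\le\cosh(2m/\sqrt q)^q\le e^{2m^2}$.

Given $Z$, draw independent signs $\chi_{ak}$ with means $\ell_{ak}$. Under $P_0$ they are unconditionally independent and uniform. Write $\ell_{aJ}=\prod_{k\in J}\ell_{ak}$. For a function $g$ of row $a$, Bonami's inequality applied to $E_0(g\mid\chi)$ gives
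$$\sum_J(r-1)^{|J|}\langle g,\ell_{aJ}\rangle^2\le\|g\|_r^2.$$
It follows that
$$\mathbf E\big[F_\omega\langle g,\lambda_{\omega a}\rangle^2\big]\le Cq^{-1}\|g\|_r^2.\tag{5}$$
For the sparse family, use the terms with $|J|=1$. For the dense family with $q\ge3/(r-1)$, use Cauchy–Schwarz and
$$\big(\mathbf E\langle g,\lambda_{\omega a}\rangle^4\big)^{1/2}\le\sum_{J\ne\emptyset}(3/q)^{|J|}\langle g,\ell_{aJ}\rangle^2.$$
For smaller $q$, the densities are bounded and (5) is immediate.

Integrating the bound on $\mathbf EF_\omega$ gives the first part of (2). Integrating (5) gives (3), after Cauchy–Schwarz in $\omega$ for its second part. Replacing one row at a time then gives the second part of (2).

For (4), take the Hoeffding decomposition of $V=\sum v_S$ under $P_\omega$. Its pair components have second moments at most $E_\omega v_{ab}^2$. Its component at row $a$ is the centered version of $v_a+\sum_b\langle v_{ab},\lambda_{\omega b}\rangle$. Apply Cauchy–Schwarz to the sum over $b$, followed by (2), (3) and $q\ge n$. For order one, $E_\omega V=\sum_a\langle v_a,\lambda_{\omega a}\rangle$, and the same argument applies. □

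**(II) Regular statistics.**

**Lemma 2.** *If $U$ is $(K,\eta)$-regular and $\eta\le1\le K$, then*
$$\mathbf E\big|E_\omega e^{\mathrm i(U-E_\omega U)}-E_0e^{\mathrm iU}\big|\le CK\big(\sqrt\eta+\sqrt{n/q}\big).$$

*Proof.* Let $P^{(a)}$ draw the first $a$ rows from $P_\omega$ and the others from $P_0$. Obtain $U^{(a)}$ by centering every $u_S$ in each of its rows under $P^{(a)}$. Then $U^{(0)}=U$. As in the proof of (4), $U-E_\omega U-U^{(n)}$ has mean square at most $CKn/q$ under $\mathbf EE_\omega$. It remains to compare consecutive values of $a$.

Fix $a$. Put $\xi_a(z)=u_a(z)$, and for $b\ne a$ let $\xi_b(z)$ be $u_{ab}(z,Z_b)$ centered in $Z_b$ under $P^{(a)}$. The sum $A=\sum_b\xi_b$ has $P_0$-mean zero in $z$. The terms containing row $a$ sum to $A(Z_a)$ in $U^{(a-1)}$ and to $A(Z_a)-\langle A,\lambda_{\omega a}\rangle$ in $U^{(a)}$. All other terms agree. By Taylor's formula, step $a$ costs at most
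$$C\,\bar E\Big[|\langle A^2,\lambda_{\omega a}\rangle|+\langle A,\lambda_{\omega a}\rangle^2+\langle|A|^3,1+f_{\omega a}\rangle\Big].\tag{6}$$

For $b\ne a$, the function $\xi_b$ is the average of $\xi_b^*=u_{ab}(z,Z_b)-u_{ab}(z,Z_b')$ over a copy $Z_b'$ of $Z_b$. Set $\xi_a^*=u_a$. The starred functions do not depend on $\omega$, so Lemma 1 applies after Jensen's inequality. With $I_a=\sum_{S\ni a}E_0u_S^2$, regularity gives
$$|\xi_b^*|\le2\sqrt\eta,\qquad\sum_bE_0\xi_b^{*2}\le2I_a,\qquad\sum_{b,c}E_0\xi_b^{*2}\xi_c^{*2}\le C\eta I_a,\qquad \sum_aI_a\le2K.$$

Given $\omega$ and $z$, the $\xi_b$ with $b\neq a$ are independent and centered. Hence $\bar EA^2\le CI_a$ and $\bar EA^4\le C\eta I_a$ under either law of $z$. The last term of (6) is therefore at most $C\sqrt\eta I_a$. Orthogonality and (3) bound the middle term by $CI_a/q$.

For the first term, expand $A^2$. The variables $\langle\xi_b\xi_c,\lambda_{\omega a}\rangle$, $b<c$, are orthogonal given $\omega$. By (3), their sum has mean square at most $C\eta I_a/q$, so they contribute at most $C\sqrt{Kn/q}$ over all $a$. For a diagonal term, represent the two factors $\xi_b$ by separate copies and use (3) with $r=4/3$:
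$$\bar E|\langle\xi_b^2,\lambda_{\omega a}\rangle|\le Cq^{-1/2}(E_0\xi_b^{*2})^{3/4}.$$
By Hölder's inequality, the sum over the $n^2$ pairs $(a,b)$ is at most $CK^{3/4}\sqrt{n/q}$. □

**(III) Statistics with some concentration.** Call $T$ *$\epsilon$-concentrated* if it falls in some interval of length $2$ with $P_0$-probability at least $\epsilon$.

**Lemma 3.** *There is $K=K(\epsilon)\ge1$ with the following property. Every $\epsilon$-concentrated $T$ of order $s\in\{1,2\}$ can be written as $\sum_{|S|=s}\psi_S$ plus a statistic of order $s-1$, in such a way that*
$$\sum_aP_0(A_a)+\sum_{|S|=s}E_0g_S\le K,\qquad g_S:=\min(1,\psi_S^2)\prod_{a\in S}1_{A_a^c}.$$
*Here $A_a$ is an event of row $a$, and is empty if $s=1$.*

*Proof.* Let $Z'$ be an independent copy of $Z$. Starting from any representation of $T$, put
$$\Delta_S=\sum_{R\subseteq S}(-1)^{|R|}\psi_S(Z'_R,Z_{S\setminus R}),\qquad |S|=s.$$
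Choose functions $\gamma_S$ of $(Z_S,Z_S')$, with $0\le\gamma_S\le\min(1,\Delta_S^2)$, to maximize $\kappa=\sum E_0\gamma_S$. When $s=2$, impose the constraints
$$\Gamma_a:=\sum_bE_0(\gamma_{ab}\mid Z_a,Z_a')\le1.$$
A maximizer exists by weak compactness in $L^2$. We claim that $\kappa$ is bounded in terms of $\epsilon$.

Give the rows independent uniform labels in $\{1,\dots,N\}\times\{1,\dots,s\}$. Let $\Sigma_l$ be the sum of $\gamma_S$ over the sets $S$ whose labels are exactly $(l,1),\dots,(l,s)$. Its mean is at least $\kappa/(2N^2)$, and the constraints bound its variance by $3\kappa$. For fixed $N$, all the $\Sigma_l$ therefore exceed $32$ with probability tending to one as $\kappa\to\infty$.

Draw uniform signs $\chi_a$ for the rows and $y_{(l,t)}$ for the labels. Use $Z_a$ as row $a$ if $\chi_a$ equals the sign of its label, and use $Z'_a$ otherwise. The resulting array has law $P_0$. On it, $T$ is a multilinear polynomial of degree at most $s$ in $y$. The coefficient of $\prod_ty_{(l,t)}$ is
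$$2^{-s}\sum_S\Delta_S\prod_{a\in S}\chi_a,$$
summed over the sets counted by $\Sigma_l$.

Given $Z,Z'$ and the labels, these $N$ coefficients are independent. If $\Sigma_l\ge32$, the $l$th has second moment at least $2$. By the Bonami and Paley–Zygmund inequalities, its absolute value is then at least $1$ with probability at least $1/324$. Anti-concentration in $y$ now contradicts $\epsilon$-concentration if we take first $N$ and then $\kappa$ large. This proves the claim.

For $s=2$, put $A_a=\{\Gamma_a>1/2\}$, so that $\sum P_0(A_a)\le4\kappa$. On $A_a^c\cap A_b^c$ we have $\gamma_{ab}=\min(1,\Delta_{ab}^2)$ almost surely. Otherwise, adding half the difference there, for this one pair, would increase $\kappa$ and preserve the constraints. For $s=1$ the corresponding equality holds without restriction.

Thus, with $\Delta_S$ in place of $\psi_S$, the sum in the lemma has mean at most $5\kappa$ over $Z'$. Fix a value of $Z'$ at which it is at most $5\kappa$. For that value, $\Delta_S-\psi_S$ has order $s-1$. □

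**(IV) Approximate translation.** For canonical $U$, write $\widetilde U=U-E_\omega U$. Define
$$\operatorname{disc}(G)=\mathbf E|E_\omega G-E_0G|,$$
where any centering $E_\omega U$ that occurs in $G$ is replaced by zero under $P_0$. A *test function* is a $1$-Lipschitz map $\varphi:\mathbb R\to[0,1]$ that is constant on each side of some interval of length $4$.

We will use the following normalization. Attach to the first row an independent uniform variable $\upsilon\in[0,1]$, with the same law under all measures. For small $t>0$, replacing $T$ by $T-t\upsilon$ changes $\{T>0\}$ by an event of probability at most $\epsilon$ under each of the finitely many laws in use. The null law now has a bounded density. After multiplication by a suitable power of $2$,
$$T\text{ is $\epsilon$-concentrated},\qquad \sup_xP_0(x\le T\le x+1)\le\epsilon.\tag{7}$$

**Lemma 4.** *Given $\epsilon,\delta\in(0,1)$ and $K_0\ge1$, there is $\eta_0>0$ for which the following bounds hold. They are uniform over $(K_0,\eta_0)$-regular $U$ and families with $n/q\le\eta_0$.*

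*$(a_s)$, for $s=1,2$. For every $\epsilon$-concentrated $T$ of order $s$, there is a canonical $V=\sum_{|S|=s}v_S$ with $\|V\|_2^2\le K(\epsilon)$ such that*
$$\operatorname{disc}\big(e^{\mathrm i\widetilde U}\varphi(T-E_\omega V)\big)\le\delta$$
*for every test function $\varphi$. The statistic $V$ does not depend on $U$, $\varphi$ or the family.*

*$(b_s)$, for $s=0,1$. For every $T$ of order $s$, $\operatorname{disc}\big(e^{\mathrm i\widetilde U}1\{T>0\}\big)\le\delta$.*

*Proof.* Lemma 2 gives $(b_0)$. We prove $(b_0)\Rightarrow(a_1)\Rightarrow(b_1)\Rightarrow(a_2)$. In each implication it suffices to obtain the bound $C\delta$ with $C$ absolute.

*Proof that $(a_1)$ implies $(b_1)$.* Normalize $T$ as in (7) with $\epsilon=\delta$. Let $\varphi$ rise linearly from $0$ to $1$ on $[0,1]$. Let $\varphi_1$ be the test function equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. If $|E_\omega V|\le1$, then
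$$|1\{T>0\}-\varphi(T-E_\omega V)|\le\varphi_1(T-E_\omega V).$$
The right side has mean at most $4\delta$ under $P_0$, and at most $5\delta$ on average over the family by $(a_1)$. By (4), the fraction of $\omega$ with $|E_\omega V|>1$ is at most $CK(\delta)n/q$. Applying $(a_1)$ to $\varphi$ proves $(b_1)$.

*Proof that $(b_{s-1})$ implies $(a_s)$.* Take $K,\psi_S,A_a,g_S$ from Lemma 3.

*Step 1: separating rare events.* Put $D_a=\sum_bE_0(g_{ab}\mid Z_a)$ if $s=2$, and $D_a=0$ if $s=1$. Let $D_S=\max_{a\in S}D_a$. At the end of Step 4 we choose a function $0<\eta(\zeta)<\zeta$, depending only on $\epsilon,\delta,K_0$. Set $\zeta_1=1/2$ and $\zeta_{l+1}=\eta(\zeta_l)$. The intervals $(\zeta_{l+1},\zeta_l]$ are disjoint, so one of the first $\lceil2K/\delta^2\rceil$ of them, say $(\eta,\zeta]$, satisfies
$$\sum_SE_0\big[g_S1\{g_S\in(\eta,\zeta]\text{ or }D_S\in(\eta,\zeta]\}\big]\le\delta^2.\tag{8}$$
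Take $\eta_0$ below all these finitely many levels.

Define rare events $B_S=\{g_S>\zeta,\ D_S\le\eta\}$ for $|S|=s$. When $s=2$, also define $B_a=A_a\cup\{D_a>\zeta\}$. By Markov's inequality, their null probabilities sum to at most $M:=4K/\zeta$. When $s=2$, moreover,
$$B_a\cap B_{ab}=\emptyset,\qquad\sum_bP_0(B_{ab}\mid Z_a)\le\eta/\zeta.\tag{9}$$
Let $B_S^*$ be the union of the $B_R$ with $\emptyset\ne R\subseteq S$, and put
$$V=\sum_{|S|=s}\pi_S\big(\psi_S1_{(B_S^*)^c}1\{|\psi_S|\le1\}\big),\qquad U'=\sum_{|S|=s}\pi_S\big(\psi_S1_{(B_S^*)^c}1\{g_S\le\eta,\ D_S\le\eta\}\big).$$
Then $\|V\|_2^2\le K$, and $U'$ is $(K,16\eta)$-regular.

Outside $B_S^*$, either both $g_S$ and $D_S$ are at most $\eta$, or the indicator in (8) equals one. Hence $\|V-U'\|_2\le\delta$, and the events $(B_S^*)^c\cap\{|\psi_S|>1\}$ have total null probability at most $\delta^2$. Off these events,
$$T=V+R,\qquad R:=T'+\sum_{|S|=s}\psi_S1_{B_S^*},$$
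where $T'$ has order $s-1$. By (2) and (4), we may replace $\varphi(T-E_\omega V)$ by $\varphi(\widetilde U'+R)$ at a cost of $C\delta$.

*Step 2: separating the two arguments.* Put $x_0=\sqrt{K/\delta}$. There is $\Lambda=\Lambda(K,\delta)\ge1$ and a finite sum
$$\varphi^*(x,y)=\sum_lc_le^{\mathrm i\theta_lx}1\{y>t_l\},\qquad\sum_l|c_l|\le\Lambda,\quad|\theta_l|\le\Lambda,\quad t_l\ge-\infty,$$
that is bounded by one and lies within $\delta$ of $\varphi(x+y)$ whenever $|x|\le x_0$. To construct it, round $y$ to a grid of mesh $\delta/2$ in the relevant interval of length $2x_0+4$. For each grid point, extend $x\mapsto\varphi(x+y)$ periodically from $[-x_0,x_0]$ by reflection, and take a Fejér mean.

By (4) and Chebyshev's inequality, passing to $\varphi^*(\widetilde U',R)$ costs $C\delta$. It remains to show that
$$\operatorname{disc}\big(e^{\mathrm i\widetilde U''}1\{R>t\}\big)\le C\delta/\Lambda,\qquad U''=U+\theta U',\quad|\theta|\le\Lambda.\tag{10}$$
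Here $U''$ is $(K_1,K_1\eta)$-regular, with $K_1$ depending only on $K_0,K,\Lambda$. Until the end of this proof, $o(1)$ denotes a quantity that tends to zero as $\eta\to0$ with $\epsilon,\delta,K_0,\zeta$ fixed, uniformly in everything else subject to $n/q\le\eta$.

*Step 3: expanding in the rare events.* Let $\mathcal S$ be the collection of sets $S$ for which $B_S$ occurs. A *matching* $\mathcal M$ is a possibly empty collection of disjoint sets that index rare events. Put $1_{\mathcal M}=\prod_{S\in\mathcal M}1_{B_S}$. For a collection $\mathcal N$, obtain $R_{\mathcal N}$ from $R$ by keeping $T'$ and only those terms whose set $S$ meets a member of $\mathcal N$. Thus $R=R_{\mathcal S}$.

Choose $m=m(\zeta)$ with $(3M)^{m+1}/(m+1)!\le\delta/\Lambda$. Summing over matchings, set
$$H=\sum_{|\mathcal M|\le m}1_{\mathcal M}\sum_{\mathcal N\subseteq\mathcal M}(-1)^{|\mathcal M\setminus\mathcal N|}1\{R_{\mathcal N}>t\}.$$
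By Möbius inversion, $H=1\{R>t\}$ whenever $\mathcal S$ is a matching of size at most $m$. Let $N_l$ count the matchings of size $l$ in $\mathcal S$, and let $N_\times$ count the pairs of overlapping members of $\mathcal S$. Then
$$|H-1\{R>t\}|\le2\cdot3^{m+1}N_{m+1}+2N_\times\sum_{l\le m}2^lN_l.\tag{11}$$

Independence gives $E_0N_l\le M^l/l!$. There are at most $C_mn^{2m+2}$ matchings of size at most $m+1$. Apply (2) with $1-1/r=1/(4m+4)$, followed by Hölder's inequality. For any functions $G_{\mathcal M}$ of the rows of $\mathcal M$ that do not depend on $\omega$ and satisfy $|G_{\mathcal M}|\le1_{\mathcal M}$, this yields
$$\sum_{|\mathcal M|\le m+1}\mathbf E|E_\omega G_{\mathcal M}-E_0G_{\mathcal M}|\le C(m,M)\sqrt{n/q}=o(1).\tag{12}$$
The first term in (11) therefore has mean at most $2\delta/\Lambda+o(1)$, both under $P_0$ and on average over the family.

By (9), only two pairs can overlap, and $E_0N_\times\le2M\eta/\zeta$. Given the three rows of an overlap, the conditional probabilities of all rare events sum to at most $M+9$. The null mean of the second term in (11) is consequently at most $4M(\eta/\zeta)e^{2M+18}=o(1)$. Its average over the family is $o(1)$ by (2). We may thus replace $1\{R>t\}$ by $H$ in (10).

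*Step 4: conditioning on a matching.* Fix $\mathcal N\subseteq\mathcal M$, and let $I$ be the set of at most $2m$ rows in $\mathcal M$. Define
$$\phi_\omega(z)=E_\omega\big[e^{\mathrm i\widetilde U''}1\{R_{\mathcal N}>t\}\mid Z_I=z\big],$$
and define $\phi_0$ likewise. Let $U_I$ be the sum of the terms $u''_S$ of $U''$ that meet $I$. With $z$ fixed, regularity shows that $U_I$ is a constant of size $o(1)$ plus a canonical statistic of order one and norm $o(1)$. Also, by (2),
$$\mathbf E|E_\omega U_I|\le Cq^{-1/2}\sum_{S\cap I\ne\emptyset}\|u_S''\|_2\le Cm\sqrt{K_1\eta n/q}=o(1).$$
In view of (4), deleting $U_I$ and its centering from the exponent costs $o(1)$.

What remains of $U''$ is regular, and $R_{\mathcal N}$ has order $s-1$ once $z$ is fixed. Thus $(b_{s-1})$ gives $\sup_z\mathbf E|\phi_\omega(z)-\phi_0(z)|=o(1)$. Now
$$E_\omega(1_{\mathcal M}\phi_\omega)-E_0(1_{\mathcal M}\phi_0)=E_0\Big[1_{\mathcal M}(\phi_\omega-\phi_0)\prod_{a\in I}f_{\omega a}\Big]+(E_\omega-E_0)(1_{\mathcal M}\phi_0).$$
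Since $|\phi_\omega-\phi_0|\le2$, Cauchy–Schwarz in $\omega$ and Lemma 1 bound the average modulus of the first term by $o(1)E_01_{\mathcal M}$. Its sum over $\mathcal M,\mathcal N$ is at most $o(1)e^{2M}$. The second terms sum to $o(1)$ by (12).

Choose $\eta(\zeta)$ so that the $o(1)$ terms total at most $\delta/\Lambda$. This proves (10). □

**(V) Completion of the proof.** Put $\epsilon_1=\epsilon^2/16$ and normalize $T$ as in (7) with parameter $\epsilon_1$. Apply $(a_2)$ with $U=0$ and $\delta=\epsilon_1^2$. Write $\tau_\omega=E_\omega V$ and $\bar F(t)=P_0(T>t)$.

Choose at most $1/\epsilon_1$ points that divide the null law into pieces of probability at most $\epsilon_1$. At each point, bound the indicator of the half-line from above and below by ramps of width one. By (7), $(a_2)$ and monotonicity,
$$\mathbf E\sup_t|P_\omega(T-\tau_\omega>t)-\bar F(t)|\le4\epsilon_1.$$
In particular, every family with $n/q\le\eta_0$ satisfies
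$$\mathbf E|P_\omega(T>0)-\bar F(-\tau_\omega)|\le4\epsilon_1.\tag{13}$$

Let $\mathcal K'$ consist of the $k\in\mathcal K$ with $|P_k(T>0)-\bar F(-\tau_k)|\le\epsilon/2$. By (13), $q:=|\mathcal K'|\ge(1-\epsilon)|\mathcal K|$. Let $\bar\tau$ be the average of $\tau_k$ over $\mathcal K'$. Since $\bar F$ is nonincreasing,
$$\bar F(-\bar\tau)\ge\min_{k\in\mathcal K}P_k(T>0)-\epsilon/2.\tag{14}$$

Now take the dense family on $\mathcal K'$. For fixed $a<b$, put $c_{JJ'}=E_0(v_{ab}\ell_{aJ}\ell_{bJ'})$. Bessel's inequality gives $\sum c_{JJ'}^2\le\|v_{ab}\|_2^2$, and
$$E_\omega v_{ab}=\sum_{J,J'\ne\emptyset}q^{-(|J|+|J'|)/2}c_{JJ'}\prod_{k\in J\triangle J'}\omega_k.$$
The terms with $J=J'=\{k\}$ sum to the average of $E_kv_{ab}$ over $\mathcal K'$.

Group the other terms by $G=J\triangle J'$. Their squared weights in a group sum to at most $(2/q)^{|G|}\sum q^{-2|J_0|}$, where $J_0=J\cap J'$ ranges over sets with $|J_0|\ge2-|G|$. This is at most $C/q^2$. By orthogonality and Cauchy–Schwarz, these terms have total mean square at most $C\|v_{ab}\|_2^2/q^2$. Summing over pairs gives
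$$\mathbf E(\tau_\omega-\bar\tau)^2\le CK(\epsilon_1)n^2/q^2\le\epsilon_1$$
when $C_\epsilon$ is large enough.

By (13), (7) and Chebyshev's inequality, $Q_{\mathcal K'}(T>0)\ge\bar F(-\bar\tau)-6\epsilon_1$. Combine this with (14) and undo the normalization. The total loss is at most $\epsilon/2+8\epsilon_1\le\epsilon$. □

### A.2. Proof of Corollary 1

For $|\mathcal K'|=q$, the density of $Q_{\mathcal K'}$ is
$$\mathcal L=\prod_{k\in\mathcal K'}(1+x_k),\qquad x_k=\sum_{I}q^{-|I|/2}\prod_{a\in I}\ell_{ak},$$
where $I$ ranges over nonempty sets of rows of even size. Under $P_0$ the $x_k$ are independent and centered. Orthogonality, and Bonami's inequality with the signs from Lemma 1, give
$$E_0x_k^2\le\cosh(n\sigma^2/q)-1,\qquad\|x_k\|_3^2\le\cosh(2n/q)-1.$$
For fixed $\beta\in(0,1)$ and all $x\ge-1$,
$$(1+x)^{1+\beta}\le1+(1+\beta)x+\tfrac12\beta(1+\beta)x^2+C|x|^3.$$
Hence, when $q/n\to\infty$,
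$$\log E_0\mathcal L^{1+\beta}\le(1+o(1))\beta(1+\beta)\frac{n^2\sigma^4}{4q}.$$

Suppose that at least $(1+\beta)^3n^2\sigma^4/(4L)$ columns have power above $\epsilon$. This number divided by $n$ tends to infinity. Theorem 1, with a sufficiently small parameter, gives $\mathcal K'$ with $q\ge(1+\beta)^2n^2\sigma^4/(4L)$ and $Q_{\mathcal K'}(T>0)\ge\epsilon/2$. Hölder's inequality then yields
$$(\epsilon/2)^{1+\beta}\le e^{-\beta L}E_0\mathcal L^{1+\beta}\le\exp\Big\{\beta L\Big(\frac{1+o(1)}{1+\beta}-1\Big)\Big\}\to0.$$
This contradiction proves the first statement, since $\beta$ is arbitrary.

For the second, take $\sigma=1$, so that $E_0\mathcal L^2\le e^{n^2/q}$ for $q\ge n$. If $q/n^2$ is large enough, $Q_{\mathcal K'}$ is within $\epsilon/3$ of $P_0$ in total variation. More than $C'_\epsilon n^2$ offending columns would then contradict Theorem 1 with parameter $\epsilon/3$. □

### A.3. Proof of Theorem 2

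Let $\mathcal G$ consist of the observed predictors, the responses and the seed. By (M1), it has the same law under $P_0$ and every $P_{jk}$. Given $\mathcal G$ and $j$, the controls follow the model of Section 2.2 with $\ell_{ak}=h(Y_a,X_{aj},W_{ak})$. The variances $\sigma_{aj}^2=E_0(\ell_{ak}^2\mid\mathcal G)$ do not depend on $k$, and their average over $a$ tends to $\sigma^2$ in probability. Fix $\beta\in(0,1/4)$.

*Upper bound.* Choose $j$ uniformly. The conditional level $P_0(T_j>0\mid\mathcal G)$ has mean at most $e^{-L}$. With probability tending to one, it is at most $e^{-L+\sqrt L}$ and $\sum_a\sigma_{aj}^2\le(1+\beta)n\sigma^2$. On this event, for large $n$, Corollary 1 shows that at most $(1+\beta)^3n^2\sigma^4/(4L)$ columns have conditional power above $\epsilon$. The average retention probability is therefore at most
$$\epsilon+(1+\beta)^3\rho+o(1).$$
Let $\epsilon,\beta\downarrow0$.

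For an invariant rule, the conditional power does not depend on $k$, so the number of such columns is $0$ or $p_0$. It must be $0$ for large $n$ if $(1+\beta)^3\rho<1$. The average retention probability then tends to zero.

*Attainment.* Put $\mu=n^2\sigma^4/2$. Use the seed to draw a uniform set $\mathcal K$ of
$$q=\min\{p_0,\lfloor(1-4\beta)\mu/(2L)\rfloor\}$$
controls. With $e_k=\sum_{a<b}\ell_{ak}\ell_{bk}$, retain $j$ when
$$\sum_{a<b}\sigma_{aj}^2\sigma_{bj}^2\le(1+\beta)\mu\quad\text{and}\quad\sum_{k\in\mathcal K}e_k>(1-\beta)\mu.$$
The first condition depends only on $\mathcal G$, so this is a pairwise rule.

Under $P_0$ and given $\mathcal G$, the $e_k$ are independent and centered, with variance $\sum_{a<b}\sigma_{aj}^2\sigma_{bj}^2$. Since $2e_k=(\sum_a\ell_{ak})^2-\sum_a\ell_{ak}^2$, Hoeffding's inequality bounds their conditional moments $E_0e^{|e_k|/(2n)}$ by an absolute constant. Take $\theta=2L/\{(1-4\beta)\mu\}$, so that $\theta n\to0$ and $q\theta\le1$. When the first condition holds,
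$$\log E_0(e^{\theta e_k}\mid\mathcal G)\le(1+\beta+o(1))\theta^2\mu/2.$$
Chernoff's inequality bounds the false positive rate by
$$\exp\{-\tfrac12\theta\mu(1-3\beta-o(1))\}\le e^{-L}$$
for large $n$. The rule therefore belongs to $\mathcal R(d)$. For $j'\ne j$, the vector $(X_{j'},\mathbf W,Y)$ has its null law under $P_{jk}$, so also $E_{jk}|\widehat{\mathcal A}|\le d+1$.

Under $P_{jk}$, the law of large numbers gives $e_k/\mu\to1$ in probability. The other columns contribute a centered sum of variance at most $qn^2=o(\mu^2)$. The first retention condition holds with probability tending to one. Hence $P_{jk}(j\in\widehat{\mathcal A})\ge q/p_0-o(1)$, uniformly in $(j,k)$. Letting $\beta\downarrow0$ gives $\min\{1,\rho\}$. If $\rho>1$ and $\beta$ is small, then eventually $q=p_0$ and the rule is invariant. □

### A.4. Proof of Theorem 3

Given $\mathcal G$, apply the second part of Corollary 1 to $T_j-T_{j'}$. Integrating over $\mathcal G$ gives
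$$p_0^{-1}\sum_kP_{jk}(T_j>T_{j'})\le P_0(T_j>T_{j'})+\epsilon+C'_\epsilon n^2/p_0.$$
The null probabilities average to at most $1/2$ over ordered pairs $j\ne j'$, and $\epsilon$ is arbitrary. □

### A.5. Proof of Proposition 1

Let $\phi$ be the feature map of $\widetilde K$ evaluated at $(\mathbf X_{-j},\mathbf W)$ and centered under $P_0$. Under each $P_{jk}$, this vector has its null law and is independent of $X_j$. The definition of the kernel partial $R^2$ therefore reduces to
$$w_j^C(P_{jk})=\frac{E_{jk}\|E_{jk}(\phi\mid X_j,Y)\|^2}{E_0\|\phi\|^2}.$$
The conditional mean at $(x,y)$ equals $E_0[\phi\,h(y,x,W_k)]$. The functions $h(y,x,W_k)$ are orthogonal in $k$ and have equal norms, so Bessel's inequality gives
$$\sum_k\|E_0[\phi\,h(y,x,W_k)]\|^2\le E_0\|\phi\|^2\,E_0h^2(y,x,W_1).$$
Integrate over $(x,y)$. □
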